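\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}

\title{The memory needed for efficient estimation of the variogram scale parameter of a Gaussian process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic variation reads the observations of a Gaussian process once and remembers almost nothing. Maximum likelihood keeps them all and attains the Cram\'er--Rao bound. We determine the trade-off between these extremes for the scale parameter of the variogram, in a semi-parametric infill model with known smoothness. Among all one-pass estimators, nonlinear and randomized ones included, the least mean working memory that brings the normalized risk within $\eps$ of the Cram\'er--Rao bound is equivalent to $\ln^3(1/\eps)/(24\pi^2\ln 2)$ bits. The constant is the same for every non-integer H\"older index, except the half-integers $D+1/2$, where the answer is $(D/2)\log_2(1/\eps)$. We also answer questions of Aza\"is, Bachoc, Lagnoux and Nguyen on finite variation sequences. The best aggregation of sequences of length $L$ has an excess variance equivalent to an explicit constant divided by $L$, and for large $L$ it reduces to a single sequence of minimal order.
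\end{abstract}

\section{Introduction}

\paragraph{General context and state of the art}
Let $X$ be a Gaussian process on the line with stationary increments, whose semi-variogram satisfies
\begin{equation}\label{eq:V}
V^{(2D)}(h)=V^{(2D)}(0)+C(-1)^D|h|^s+o(|h|^s),\qquad h\to0,
\end{equation}
for an integer $D\ge0$ and some $0<s<2$. The local H\"older index is $H=D+s/2$ and $C$ is the scale parameter. From $n$ observations in a fixed interval, and with $H$ known, the best asymptotic variance for $C$ is $2C^2/n$. Likelihood methods attain it. See \cite{Dahlhaus} for self-similar processes, \cite{Ying,Du} for the exponential and Mat\'ern models, and \cite{Castruccio} for a recent general theory. These methods work with the whole sample, and their cost has led to many local substitutes \cite{BBV,ZTB}.

\paragraph{Framework and motivation}
Aza\"is, Bachoc, Lagnoux and Nguyen \cite{ABLN} estimate $C$ by a normalized quadratic variation $\sum_i(\sum_ja_jX((i+j)/n))^2$, where $a$ is a short sequence with vanishing moments. They ask which sequence is optimal, which order it should have, and whether several sequences can be combined efficiently. In their numerical study, aggregated estimators come close to the normalized Cram\'er--Rao bound $2$, but the bound itself is met only for $D=0$ and $s=1$.

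A variation is cheap because it is accumulated as the data go by. The problem behind these questions is therefore the following. How close to the Cram\'er--Rao bound can an estimator be if it reads the data once and carries only a limited amount of information from one step to the next?

\paragraph{State of the art on quadratic variations}
For a fixed sequence, limit theorems are given in \cite{IL,KW,Coeurjolly,ABLN}. The optimization over sequences is classical for the variance of a white noise added to a smooth trend, where the best sequence of length $L$ inflates the variance by the factor $1+1/(2L-2)$ \cite{HKT}. We know of no counterpart under \eqref{eq:V}.

\paragraph{State of the art on limited memory}
Inference with finitely many states has mostly been studied for independent observations; see the survey \cite{BOS}, and \cite{BGW,WWD} for the cost of accumulating a sum. For kernels with power-law decay, streaming convolution algorithms use sums of exponentials or rational approximation \cite{LS,DMPST}. Song \cite{Song} proves a root-exponential lower bound for the prediction of fractional noise with a given number of exponential modes. These last works count real state variables in linear schemes whose output must be accurate at every step. They give no lower bound for an estimator, which may be nonlinear and is judged on its final value only.

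\paragraph{Contributions of the paper}
Our main result, Theorem \ref{th:main}, gives the least working memory $b(n,\eps)$ for which the normalized risk $2+\eps$ can be reached:
\[
b(n,\eps)\sim\frac{\ln^3(1/\eps)}{24\pi^2\ln2}\quad(s\ne1),\qquad\qquad b(n,\eps)\sim\frac D2\log_2\frac1\eps\quad(s=1,\ D\ge1).
\]
These equivalents are uniform in $n$, and $\eps$ may decrease as a power of $n$.

For the lower bound, we extract from the process independent bumps at all scales. Bessel's inequality divides the error of the final estimate among them. At a suitable time, the memory must then encode a Gaussian vector whose entropy is governed by a Cauchy determinant. For the upper bound, we compute a Whittle-type quadratic form from registers that are refreshed less often as the data in them grow older. Geometric layers of the past come from fast convolution \cite{LS}, and the square-root spacing of scales in the lower bound is familiar from rational approximation \cite{TNW}.

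Theorem \ref{th:seq} treats the finite sequences of \cite{ABLN}. It gives the exact rate at which the best aggregation approaches the Cram\'er--Rao bound. It also shows that, for large lengths, aggregation gains nothing over one well-chosen sequence.

\paragraph{Organization of the paper}
Section \ref{sec:setting} describes the model. Section \ref{sec:memory} contains the main result and Section \ref{sec:seq} the result on finite sequences. Section \ref{sec:concl} lists what remains open. The proofs are in the Appendix.

\section{General setting and assumptions}\label{sec:setting}

\subsection{Assumptions on the process}

Fix $D$, $s$, $\rho\in(1/2,1]$ and $K_0\ge0$, and put $c_s=\Gamma(s+1)\sin(\pi s/2)/\pi$. The model $\mathcal M$ consists of the centered Gaussian processes on $[0,1]$ with the two following properties.

\medskip
$(\mathcal A_1)$ Whenever $\sum_ja_jt_j^k=0$ for $0\le k\le D$,
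\[
\Var\Big(\sum_ja_jX(t_j)\Big)=Cc_s\int_\R\Big|\sum_ja_je^{i\omega t_j}\Big|^2\,\frac{1+r(\omega)}{|\omega|^{2H+1}}\,d\omega .
\]

$(\mathcal A_2)$ The scale $C$ is in $[1,2]$, and $r\ge-1$ is even, with $|r(\omega)|\le K_0\min(1,|\omega|^{-\rho})$.
\medskip

This is a spectral form of \eqref{eq:V}. The function $r$ is unknown and need not be smooth. Any other non-trivial compact interval of $(0,\infty)$ could replace $[1,2]$. Throughout, $K$ and $c$ are positive constants that depend only on $(D,s,\rho,K_0)$ and may change from line to line.

\subsection{Examples}

The fractional Brownian motion integrated $D$ times, denoted by $B$, has $C=1$ and $r=0$. It is self-similar of index $H$, and for all real $u_j$,
\begin{equation}\label{eq:B}
\Var\Big(\sum_ju_jB(t_j)\Big)=c_s\int_\R\Big|\sum_ju_j\mathsf e_{t_j}(\omega)\Big|^2\frac{d\omega}{|\omega|^{2H+1}},\qquad
\mathsf e_t(\omega)=e^{i\omega t}-\sum_{k=0}^D\frac{(i\omega t)^k}{k!}.
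\end{equation}
For a suitable $K_0$, the model also contains the Mat\'ern processes of regularity $H$ (with $\rho=1$) and the generalized exponential processes with $s>1/2$ (with $\rho=\min(s,1)$).

\subsection{Discrete differences}

We observe $X_j=n^HX(j/n)$ for $j=1,\dots,n$. Let $Y$ be the vector of the $n'=n-D-1$ differences of order $D+1$ of these observations. For $\lambda\in[-\pi,\pi]$, set
\[
y=\sin^2(\lambda/2),\qquad f(\lambda)=2\pi c_s\sum_{k\in\Z}|\lambda+2\pi k|^{-2H-1},\qquad g=(4y)^{D+1}f,\qquad w=1/g.
\]
Thus $g\asymp|\lambda|^{1-s}$. We write $\av u$ for the mean of a function $u$ over $[-\pi,\pi]$, $u_j=\av{ue^{ij\lambda}}$ for its Fourier coefficients, and $T(u)$ for the $n'\times n'$ matrix $(u_{i-j})$. For a sequence $v$, we write $\hat v(\lambda)=\sum_jv_je^{ij\lambda}$. Folding the integral in $(\mathcal A_1)$ gives
\begin{equation}\label{eq:covY}
\Cov(Y)=C\,T\big(g(1+r^{(n)})\big),\qquad |r^{(n)}(\lambda)|\le K_0\min(1,|n\lambda|^{-\rho}).
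\end{equation}

\section{Variations with memory}\label{sec:memory}

\subsection{Definition}

The elementary variation $\sum_tY_t^2$ needs a window of $D+2$ observations and a running sum. We grant these two resources and measure everything else that is carried along.

\begin{definition}\label{def}
Let $(U_t)$ be independent uniform variables, independent of $X$. A \emph{one-pass estimator} is given by measurable maps $\Phi_t$ through
\[
(S_t,O_t)=\Phi_t(S_{t-1},X_{t-D-1},\dots,X_t,U_t)\quad(D+2\le t\le n),\qquad \widehat C=\sum_tO_t .
\]
Here $O_t\in\R$, and $S_t$ is a finite binary word of length $|S_t|$, with $S_{D+1}$ empty. The \emph{memory} and the \emph{risk} of the estimator are
\[
\sup_{\mathcal M}\max_t\E|S_t|\qquad\text{and}\qquad\sup_{\mathcal M}n\,\E\big(\widehat C/C-1\big)^2 .
\]
We denote by $b(n,\eps)$ the infimum of the memory over the one-pass estimators of risk at most $2+\eps$.
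\end{definition}

The maps $\Phi_t$ may depend on $n$ and are otherwise arbitrary. The running sum is never read. Every streaming algorithm with at most $2^b$ states is a one-pass estimator of memory at most $b$, with $O_t=0$ for $t<n$.

\subsection{Main results}

\begin{theorem}[Memory needed for efficiency]\label{th:main}
There is $\eps_0>0$ such that the following holds for all $n\ge D+3$ and all $\eps$ with
\begin{equation}\label{eq:range}
n^{1-2\rho}(\ln n)^3\le\eps\le\eps_0 .
\end{equation}
Put $\ell=\ln(1/\eps)$.

{\bf 1)} If $s\ne1$, then
\[
\frac{\ell^3}{24\pi^2}-K\ell^2\ln\ell\ \le\ b(n,\eps)\ln2\ \le\ \frac{\ell^3}{24\pi^2}+K\ell^{5/2}\ln\ell .
\]

{\bf 2)} If $s=1$, then $|b(n,\eps)\ln2-D\ell/2|\le K\ln\ell$. If moreover $D=0$, then $b(n,\eps)=0$.

\noindent The lower bounds already hold in the parametric model $X=\sqrt C\,B$, $C\in[1,2]$.
\end{theorem}

Let $v(b)$ be the infimum of the limit superior of the risk, as $n\to\infty$, over sequences of one-pass estimators of memory at most $b$. Inverting the bounds of the theorem gives the following.

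\begin{cor}[Best asymptotic risk with $b$ bits]
As $b\to\infty$,
\[
v(b)-2=\exp\big(-(1+o(1))(24\pi^2b\ln2)^{1/3}\big)\ \ (s\ne1),\qquad v(b)-2=4^{-(1+o(1))b/D}\ \ (s=1,\ D\ge1).
\]
The Cram\'er--Rao bound is reached with bounded memory if and only if $D=0$ and $s=1$. In every case it is reached with any memory tending to infinity with $n$.
\end{cor}

\begin{rmk}
The estimator constructed for $s\neq1$ shows where the constant comes from. To leading order, it devotes $(\ell-u)^2\,du/(8\pi^2)$ nats to the observations whose age is between $e^u$ and $e^{u+du}$, for $0<u<\ell$. The integral of this density is $\ell^3/(24\pi^2)$.
\end{rmk}

\section{Efficiency of finite sequences and of their aggregation}\label{sec:seq}

The order of a finite real sequence $a$ is the least $k$ such that $\sum_ja_jj^k\ne0$. Let $M$ be the least integer larger than $H+1/4$, and let
\[
\gamma=M-H-\tfrac12\in(-\tfrac14,\tfrac34].
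\]
Note that $\gamma=0$ exactly when $s=1$.

For sequences of order at least $M$, and under their assumptions on the remainder in \eqref{eq:V}, the authors of \cite[Section 3]{ABLN} prove that the moment estimators $C_{a,n}$ are asymptotically normal. They also show that $nC^{-2}\Cov(C_{a,n},C_{a',n})$ tends to twice the sum over $i\in\Z$ of the squared correlations between $\sum_ja_jB(j)$ and $\sum_ja'_jB(i+j)$. By Parseval's identity, an aggregated estimator $\sum_k\alpha_kC_{a^{(k)},n}$, with real weights of sum $1$, therefore has the normalized asymptotic variance
\begin{equation}\label{eq:agg}
2\av{p^2f^2},\qquad p=\sum_k\alpha_k\frac{|\hat a^{(k)}|^2}{\av{|\hat a^{(k)}|^2f}} .
\end{equation}
For $L>M$, let $v_L$ be the infimum of \eqref{eq:agg} over all weights and all finite families of sequences of length at most $L$ and order at least $M$.

\begin{theorem}[Optimal sequences]\label{th:seq}
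Let $P_L$ be the polynomial of degree less than $L-M$ that minimizes $\av{(1-y^MP(y)f)^2}$.

{\bf 1)} The value $v_L$ is attained exactly when $p$ is proportional to $y^MP_L(y)$. Two sequences always suffice.

{\bf 2)} If $s\ne1$, then, as $L\to\infty$,
\[
v_L=2+\frac4\pi\left(\frac{\Gamma(\gamma+1/2)}{\Gamma(\gamma)}\right)^2\frac1L+o\Big(\frac1L\Big).
\]
If $s=1$, then $v_L=2+O(e^{-cL})$.

{\bf 3)} For $L\ge L_0(D,s)$, the polynomial $P_L$ is positive on $[0,1]$. Hence $v_L$ is attained by a single sequence, given by $|\hat a|^2=y^MP_L(y)$, and its order is exactly $M$.
\end{theorem}

For $s\ne1$, a sliding window must thus hold of the order of $1/\eps$ observations to reach the variance $2+\eps$, however many sequences are aggregated. By Theorem \ref{th:main}, of the order of $\ln^3(1/\eps)$ bits are enough.

\section{Conclusion}\label{sec:concl}

The memory required for efficient estimation of $C$ has a universal leading term, outside the rational case $s=1$. Our construction is designed to identify this term, and we have not studied it numerically. Unknown smoothness, mixed asymptotics and random fields are not covered. We also do not know whether part 3) of Theorem \ref{th:seq} holds for every $L>M$.

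\appendix
\section{Proofs}

Throughout, $\eps$ is small, $n$ is large and $\ell=\ln(1/\eps)$. We put $\Delta_n=n^{1-\rho}\ln n$ and $\kappa=1/f$. Under \eqref{eq:range}, a small $\eps_0$ forces $n$ to be large, and we have $\Delta_n^2/n\le\eps/\ln n$ and $1/\eps\le n/(\ln n)^3$.

\subsection{Preliminary results}

We use four classical facts.

\medskip\noindent\textbf{(F1) Weighted Riesz inequality} \cite{HMW}. Let $\|v\|_g^2=\av{|\hat v|^2g}$. Since $g\asymp|\lambda|^{1-s}$ with $|1-s|<1$, we have $\|\mathbf 1_Jv\|_g\le K\|v\|_g$ for every interval $J$ of $\Z$. In particular $|v_j|\le K\|v\|_g$.

\medskip\noindent\textbf{(F2) Zolotarev's bound} (see \cite[Section 3]{BT}). For $0<x_-<x_+$ and $k\ge1$, there are $x_1,\dots,x_k\in[x_-,x_+]$ such that
\[
\max_{x_-\le x\le x_+}\prod_{j=1}^k\Big(\frac{x-x_j}{x+x_j}\Big)^2\le4\exp\Big(-\frac{\pi^2k}{\ln(4x_+/x_-)}\Big).
\]

\noindent\textbf{(F3) Identities of Cauchy and Borchardt} \cite{Borchardt}. For positive $x_i,x'_k$, the matrix $\mathsf C=(1/(x_i+x_k'))$ satisfies
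\[
\det\mathsf C=\prod_k\frac1{x_k+x'_k}\prod_{i<k}\frac{(x_i-x_k)(x_i'-x_k')}{(x_i+x_k')(x_k+x_i')},\qquad
\det\big((x_i+x'_k)^{-2}\big)=\det\mathsf C\cdot\operatorname{per}\mathsf C .
\]

\noindent\textbf{(F4) Coding.} The entropy in nats of a random word satisfies $\Ent(S)\le\E|S|\ln2+\ln(1+\E|S|)+1$. There is a prefix code of $\Z$ in which $z$ takes at most $\ln(1+|z|)+2\ln(1+\ln(1+|z|))+K$ nats, one bit being $\ln 2$ nats \cite{Elias}.

\begin{lemma}[Fourier coefficients]\label{lem:coef}
We have $|g_j|\le Kj^{s-2}$ and $|w_j|\le Kj^{-s}$ for $j\ge1$. If $s=1$, then $g=|\theta(e^{i\lambda})|^2$ for a real polynomial $\theta$ of degree $D$ whose roots lie in $0<|z|<1$.

If $s\ne1$, let $\tilde w=wy^2/(y^2+\eps^4)$. There is a constant $\tau_0\in(0,1)$ such that, for $j\ge1$,
\begin{align}
\kappa_j&=\pm\int_0^{\tau_0}e^{-j\tau}\mu(\tau)\,d\tau+O(e^{-\tau_0j}),\label{eq:kappa}\\
\tilde w_j&=\pm\int_0^{\tau_0}e^{-j\tau}\nu(\tau)\,d\tau+\operatorname{Re}\big(z_0e^{ij\lambda_0}\big)+O(e^{-\tau_0j}).\label{eq:wt}
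\end{align}
The signs do not depend on $j$. Moreover $\mu\asymp\tau^{2H+1}$, $0\le\nu\le K\tau^{s-1}\min(1,(\tau/\eps)^4)$, $|z_0|\le K$ and $\operatorname{Im}\lambda_0\ge\eps$.
\end{lemma}

\begin{proof}
If $s=1$, the differences of order $D+1$ of $B$ are Wiener integrals of the translates of a B-spline, which is positive on an interval of length $D+1$ and zero outside. So $g$ is a positive trigonometric polynomial of degree exactly $D$. The Fej\'er--Riesz theorem gives $\theta$, and $w_j$ decays exponentially.

Let $s\ne1$. On $(0,2\pi)$,
\[
f(\lambda)=2\pi c_s\sum_{k\ge0}\big[(\lambda+2\pi k)^{-2H-1}+(2\pi(k+1)-\lambda)^{-2H-1}\big].
\]
This series continues $f$ analytically to $0\le\operatorname{Re}\lambda\le2\pi$, $\lambda\notin\{0,2\pi\}$. It is invariant under $\lambda\mapsto2\pi-\lambda$, and equivalent to $2\pi c_s\lambda^{-2H-1}$ at $0$. For small $\tau_0$, it therefore has no zero in the rectangle $[0,2\pi]+i[0,\tau_0]$. Also
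\[
\operatorname{Im}\kappa(i\tau)\sim(2\pi c_s)^{-1}\cos(\pi H)\,\tau^{2H+1}\quad(\tau\to0),\qquad\cos(\pi H)\ne0 .
\]
For $u\in\{g,w,\kappa\}$, move the integral defining $u_j$ to the other three sides of the rectangle. The singularities at the corners are integrable, and $u(2\pi+i\tau)=\overline{u(i\tau)}$. Hence
\[
u_j=-\frac1\pi\int_0^{\tau_0}e^{-j\tau}\operatorname{Im}u(i\tau)\,d\tau+O(e^{-\tau_0j}).
\]
As $y(i\tau)=-\sinh^2(\tau/2)$, this gives the bounds on $g_j,w_j$ and, after decreasing $\tau_0$, also \eqref{eq:kappa}. For $u=\tilde w$ one must add the residues at the two simple poles $\lambda_0\sim2\eps e^{i\pi/4}$ and $2\pi-\bar\lambda_0$. The residues of $\tilde w$ there are $O(\eps^s)$, which gives \eqref{eq:wt}.
\end{proof}

\begin{lemma}[Risk of Whittle-type forms]\label{lem:risk}
Let $W=T(w)$, and let $e$ be an even function with $0\le e\le2$ and $\av e$ small enough. Let $A$ be symmetric with $-T(we)\preceq A-W\preceq T(we)$. Then $c_A=\Tr(W^{-1}A)$ equals $n+O(n\av e+1)$, and the estimator $Y^\top AY/c_A$ has risk at most $2+K(\av e+\Delta_n^2/n)$.
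\end{lemma}

\begin{proof}
Let $\Sigma=T(g)$. By the Cauchy--Schwarz inequality, $(u^\top v)^2\le(u^\top\Sigma u)(v^\top Wv)$, so $W^{-1}\preceq\Sigma$. Since $\sum_jg_jw_j=\av{gw}=1$ and $g_jw_j=O(j^{-2})$,
\[
\Tr(W\Sigma)=\sum_{|j|<n'}(n'-|j|)g_jw_j=n'+O(\ln n).
\]
So the nonnegative matrix $W^{1/2}\Sigma W^{1/2}-I$ has trace $O(\ln n)$.

The Fej\'er kernel of order $n'$ is at most $Kn(1+n|\lambda|)^{-2}$, and $|s-1|<1$. The Fej\'er means of $w$ and $g$ are therefore at most $K(|\lambda|+1/n)^{s-1}$ and $K(|\lambda|+1/n)^{1-s}$. Now $\Tr(T(u)T(v))$ is $n'$ times the mean of the product of $v$ with the Fej\'er mean of $u$. Splitting at $|\lambda|=1/n$, we get, for every even $u$ with $0\le u\le K$,
\[
\Tr\big(WT(gu)\big)+\Tr\big(\Sigma T(wu)\big)\le K(n\av u+1).
\]
If $-F\preceq E\preceq F$, the trace norm $\|E\|_1$ is at most $\Tr F$. Write $W^{-1/2}AW^{-1/2}=I+E_1$ and $W^{1/2}\Cov(Y)W^{1/2}=C(I+E_2)$. The bounds above and \eqref{eq:covY} give
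\[
\|E_1\|_{\rm op}\le2,\qquad\|E_1\|_1\le K(n\av e+1),\qquad\|E_2\|_1\le K\Delta_n .
\]
Thus $Y^\top AY/C$ has mean $\Tr[(I+E_1)(I+E_2)]=c_A+O(\Delta_n)$. Its variance is
\[
2\Tr\big[((I+E_1)(I+E_2))^2\big]\le2n+K(n\av e+\Delta_n^2),
\]
and the lemma follows.
\end{proof}

\subsection{Proof of the lower bounds in Theorem \ref{th:main}}

Let $\widehat C$ be a one-pass estimator of risk at most $2+\eps$ in the model $X=\sqrt C\,B$. By self-similarity, $(X_j)_{j\le n}$ has the law of $\sqrt C(B(j))_{j\le n}$. This vector is nondegenerate by \eqref{eq:B}, so the Fisher information is $n/(2C^2)$. By (F4), it suffices to bound $\Ent(S_t)$ from below for one $C$ and one $t$.

\paragraph{Step 1. The estimator is close to the Whittle form.}
Give $C$ the prior density $\varpi(C)=2\sin^2(\pi C)$ on $[1,2]$, and let $\|\xi\|^2=\int C^{-2}\E_C[\xi^2]\,\varpi(C)\,dC$. We use the argument of van Trees \cite{GL}. If $p_C$ is the density of $(X,U)$ and $\check C$ is a bounded estimator, then
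\[
1=\iint(\check C-C)\,\partial_C(\varpi p_C)\le\|\check C-C\|\,(n/2+K)^{1/2}.
\]
Apply this to the Bayes estimator $C^*$, the orthogonal projection of $C$ on the functions of $(X,U)$. Pythagoras' theorem gives
\[
\|\widehat C-C^*\|^2\le\frac{2+\eps}n-\frac1{n/2+K}\le\frac{K\eps}n .
\]
By Lemma \ref{lem:risk} with $e=0$, the same holds for $Y^\top WY/n'$. Hence there is a value of $C$, fixed from now on, such that
\begin{equation}\label{eq:Z}
\E Z^2\le Kn\eps,\qquad Z=n'\widehat C-Y^\top WY .
\end{equation}

\paragraph{Step 2. Independent bumps.}
Fix a smooth $\psi$ with $\mathbf 1_{[-1/4,1/4]}\le\psi\le\mathbf 1_{[-1/3,1/3]}$. A bump $I$ has a width $h\in\{1,2,4,\dots\}$ with $h\le1/\eps$, and a center $x_I\in h\Z\cap[n/4,3n/4]$. Put $\psi_I(x)=h^H\psi((x-x_I)/h)$. All supports lie in $[n/5,4n/5]$.

Let $\Psi=\sum_Ic_I\psi_I$, with Fourier transform $\mathcal F\Psi$. If only one width occurs, scaling and periodization give
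\[
\int|\mathcal F\Psi|^2|\omega|^{2H+1}d\omega\le2\pi\sup_\omega\sum_{k\in\Z}|\mathcal F\psi(\omega+2\pi k)|^2|\omega+2\pi k|^{2H+1}\cdot\sum_Ic_I^2\le K\sum_Ic_I^2 .
\]
There are $O(\ell)$ widths, so in general the integral is at most $K\ell\sum c_I^2$. Since $\Psi$ vanishes near $0$, we have $2\pi\Psi(j)=\int\mathsf e_j\,\mathcal F\Psi$. By \eqref{eq:B} and the Cauchy--Schwarz inequality, every $u\in\R^n$ satisfies
\[
\Big(\sum_ju_j\Psi(j)\Big)^2\le K\ell\,\Var\Big(\sum_ju_jX_j\Big)\sum_Ic_I^2 .
\]
View the $\psi_I$ as vectors of $\R^n$ and take $c_I=u^\top\psi_I$. This shows that $\Cov(X)\succeq\vartheta^2\sum_I\psi_I\psi_I^\top$ with $\vartheta^2=1/(K\ell)$. We may therefore realize the observations as
\[
X=X'+\vartheta\sum_I\zeta_I\psi_I,
\]
where the $\zeta_I$ are independent standard Gaussian variables, independent of the Gaussian vector $X'$.

\paragraph{Step 3. Dividing the error among the bumps.}
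Let $l(I)$ be the first integer at which $\psi_I\ne0$. Let $\mathcal G_t$ be generated by $X'$, the $U_j$ with $j\le t$, and the $\zeta_I$ with $l(I)\le t$. Put
\[
Z_J=\E[Z\zeta_J\mid\mathcal G_{l(J)-1}],\qquad d_J=\E Z_J^2 .
\]
If $J\ne J'$ and $l(J')\le l(J)$, then $\zeta_J$ is independent of $(Z_J,Z_{J'},\zeta_{J'})$. So the variables $\zeta_JZ_J$ are orthogonal. Also $\E[Z\zeta_JZ_J]=d_J=\E(\zeta_JZ_J)^2$. Bessel's inequality and \eqref{eq:Z} give
\begin{equation}\label{eq:bessel}
\sum_Jd_J\le Kn\eps .
\end{equation}

\paragraph{Step 4. What the memory must contain.}
Write $Y^\top WY=\mathcal Q(X,X)$ with $\mathcal Q$ symmetric bilinear. The bumps are far from both ends of the sample and $(4y)^{D+1}w=\kappa$. Hence
\[
\mathcal Q(\psi_J,\psi_I)=\sum_{j,i}\psi_J(j)\psi_I(i)\kappa_{j-i}.
\]
Fix $t$, distinct bumps $I_1,\dots,I_m$ vanishing on $[t-D,\infty)$, and bumps $J_1,\dots,J_m$ with $l(J_i)>t$. Assume that the matrix $\mathsf Q=(\mathcal Q(\psi_{J_i},\psi_{I_k}))_{i,k}$ is invertible. We claim that
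\begin{equation}\label{eq:cut}
\Ent(S_t)\ge\ln|\det\mathsf Q|+m\ln(2\vartheta^2)-\frac12\sum_{i=1}^m\ln d_{J_i}.
\end{equation}

Let $\zeta=(\zeta_{I_k})_{k\le m}$, and let $\mathcal R$ be generated by the other generators of $\mathcal G_t$. It is independent of $\zeta$. The outputs up to time $t$ are $\mathcal G_t$-measurable, so they do not contribute to $\E[\widehat C\zeta_{J_i}\mid\mathcal G_t]$. The later outputs depend only on $S_t$, on $(X_j)_{j\ge t-D}$ and on $(U_j)_{j>t}$. They are thus functions of $S_t$, of $\mathcal R$, and of variables independent of $\mathcal G_t$. So $\E[\widehat C\zeta_{J_i}\mid\mathcal G_t]$ is measurable with respect to $(S_t,\mathcal R)$.

On the other hand, Gaussian integration by parts gives
\[
\E[\mathcal Q(X,X)\zeta_{J_i}\mid\mathcal G_t]=2\vartheta\,\mathcal Q(\psi_{J_i},\E[X\mid\mathcal G_t])=2\vartheta^2(\mathsf Q\zeta)_i+(\text{an $\mathcal R$-measurable term}).
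\]
Finally, $\E[Z\zeta_{J_i}\mid\mathcal G_t]=\E[Z_{J_i}\mid\mathcal G_t]$ has second moment at most $d_{J_i}$. Hence the $i$-th coordinate of $\xi=2\vartheta^2\mathsf Q\zeta$ can be recovered from $(S_t,\mathcal R)$ with mean square error at most $d_{J_i}$.

The differential entropy of $\xi$ given $(S_t,\mathcal R)$ is then at most $\frac12\sum_i\ln(2\pi e\,d_{J_i})$. Given $\mathcal R$ alone, it equals $\frac m2\ln(2\pi e)+\ln|\det(2\vartheta^2\mathsf Q)|$. The difference is the conditional mutual information of $\xi$ and $S_t$, which is at most $\Ent(S_t)$. This proves \eqref{eq:cut}.

\paragraph{Step 5. The case $s=1$.}
Let $m=D\ge1$. Take for $J_k$ and $I_k$ the bumps of width $1$ centered at $t+D+k$ and $t-D-k$. They are unit vectors, so $\mathsf Q=(\kappa_{2D+i+k})_{i,k}$. As a function of $z=e^{i\lambda}$, $\kappa$ has a simple pole at $0$. Its other poles in the unit disc are the roots of $\theta$, with the same multiplicities. By the residue theorem, the minimal linear recurrence of $(\kappa_j)_{j\ge2}$ has characteristic polynomial $\theta$. Since $\deg\theta=D$ and $\theta(0)\ne0$, the fixed Hankel matrix $\mathsf Q$ is invertible.

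By \eqref{eq:bessel}, some $t\in[n/3,2n/3]$ satisfies $d_{J_k}\le K\eps$ for all $k$. Then \eqref{eq:cut} gives $\Ent(S_t)\ge D\ell/2-K\ln\ell$.

\paragraph{Step 6. The case $s\ne1$.}
Put $u_k=\ell-2\pi\sqrt k$, and let $m$ be the largest integer with $u_m\ge4\ln\ell$. Then $m=\ell^2/(4\pi^2)+O(\ell\ln\ell)$, and $u_k-u_{k+1}\ge1/\ell$ for $k<m$. Let $h_k$ be the largest power of $2$ not exceeding $\ell^{-3}e^{u_k}$. For an integer $t\in[n/3,2n/3]$, let $J_k$ and $I_k$ be the bumps of width $h_k$ with centers closest to $t+e^{u_k}$ and $t-e^{u_k}$.

A given bump serves as $J_k$ for at most $2h_k$ values of $t$. By \eqref{eq:bessel}, some $t$ satisfies $\sum_kd_{J_k}/h_k\le Km\eps$. For this $t$,
\begin{equation}\label{eq:d}
d_{J_k}\le K\eps e^{u_k}=Ke^{-2\pi\sqrt k},\qquad1\le k\le m .
\end{equation}

To bound $\det\mathsf Q$, choose integers $t+x_k$ in the support of $\psi_{J_k}$ and $t-x_k'$ in that of $\psi_{I_k}$. Both $x_k$ and $x_k'$ equal $e^{u_k}(1+O(\ell^{-3}))$, so both sequences decrease. Extend $\mu$ by $\tau^{2H+1}$ beyond $\tau_0$. This does not affect \eqref{eq:kappa}. Let $\mathsf M_{ik}=\int_0^\infty e^{-(x_i+x'_k)\tau}\mu(\tau)\,d\tau$. Andr\'eief's identity reads
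\[
\det\mathsf M=\int_{0<\tau_1<\dots<\tau_m}F(\tau)\prod_l\mu(\tau_l)\,d\tau,\qquad F(\tau)=\det(e^{-x_i\tau_l})\det(e^{-x'_k\tau_l}).
\]
The two generalized Vandermonde determinants have the same sign, so $F>0$. The same identity, with $1$ and with $\tau$ in place of $\mu$, together with (F3), gives
\[
\int F=\det\mathsf C,\qquad\int F\prod_l\tau_l=\det\mathsf C\cdot\operatorname{per}\mathsf C\ge\det\mathsf C\prod_k(x_k+x_k')^{-1}.
\]
Since $\mu\ge c\tau^{2H+1}$ and $2H+1>1$, Jensen's inequality yields
\[
\det\mathsf M\ge c^m\det\mathsf C\prod_k(x_k+x'_k)^{-2H-1}.
\]
In Cauchy's formula, the factor indexed by $i<k$ equals $\tanh^2(\pi(\sqrt k-\sqrt i))(1+O(\ell^{-2}))$, and there are $O(\ell^4)$ such factors. As $\sqrt k-\sqrt i\ge(k-i)/(2\sqrt k)$,
\[
\sum_{i<k}2\ln\coth\big(\pi(\sqrt k-\sqrt i)\big)\le\frac{4\sqrt k}\pi\int_0^\infty\ln\coth x\,dx=\frac\pi2\sqrt k
\]
for each fixed $k$. Therefore
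\[
\ln\det\mathsf M\ge-(2H+2)\sum_ku_k-\frac\pi2\sum_k\sqrt k-K\ell^2 .
\]

In particular $\det\mathsf M\ge e^{-K\ell^3}$. By \eqref{eq:kappa}, $\det(\pm\kappa_{x_i+x'_k})$ differs from $\det\mathsf M$ by at most $m!\,K^me^{-\tau_0\ell^4}$, so it is at least $\frac12\det\mathsf M$. By multilinearity, $\det\mathsf Q$ is the sum of the determinants $\det(\kappa_{x_i+x'_k})$ with the nonnegative weights $\prod_k\psi_{J_k}(t+x_k)\psi_{I_k}(t-x'_k)$. These determinants all have the same sign, and the total weight is at least $c^m\prod_kh_k^{2H+2}$. Hence
\[
\ln|\det\mathsf Q|\ge-\frac\pi2\sum_k\sqrt k-K\ell^2\ln\ell .
\]
Inserting this and \eqref{eq:d} in \eqref{eq:cut}, we obtain
\[
\Ent(S_t)\ge\frac\pi2\sum_{k\le m}\sqrt k-K\ell^2\ln\ell\ge\frac\pi3m^{3/2}-K\ell^2\ln\ell\ge\frac{\ell^3}{24\pi^2}-K\ell^2\ln\ell .
\]
This proves the lower bounds. \qed

\subsection{Proof of the upper bounds in Theorem \ref{th:main}}

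Our estimators read only the differences, which we relabel $Y_1,\dots,Y_{n'}$. For every small $\eps$ and large $n$, we reach the risk $2+K\eps+K\Delta_n^2/n$ with the stated memory. Replacing $\eps$ by $\eps/(2K)$ then gives the theorem. By \eqref{eq:covY}, uniformly over $\mathcal M$,
\begin{equation}\label{eq:dom}
\E\Big(\sum_jv_jY_j\Big)^2\le K\|v\|_g^2 .
\end{equation}
To \emph{round} a number with mesh $\eta$ means to replace it by one of the two neighboring points of $\eta\Z$, using fresh randomness and without bias. Given the data, successive rounding errors are martingale differences bounded by their meshes.

\paragraph{The case $s=1$.}
By Lemma \ref{lem:coef}, $(w_j)_{j\ge1}$ satisfies the recurrence with characteristic polynomial $\theta$. So $w_j=u^\top F^{j-1}v$, with $u,v\in\R^D$ and $F$ of spectral radius less than $1$. Let $R_0=0$, and let $R_t$ be $FR_{t-1}+vY_t$ with each coordinate rounded with mesh $\sqrt\eps$. Put
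\[
O_t=(w_0Y_t^2+2Y_tu^\top R_{t-1})/n' .
\]
Then $\E[\widehat C\mid X]=Y^\top WY/n'$. A rounding error $\xi_t$ contributes $2\sum_{j>t}Y_ju^\top F^{j-t-1}\xi_t$ to $n'\widehat C$. These contributions are orthogonal, with second moments at most $K\eps$. Lemma \ref{lem:risk} now gives the risk bound. Since $\E|R_t|^2\le K$, (F4) and Jensen's inequality show that $R_t$ takes at most $D\ell/2+K\ln\ell$ nats on average. If $D=0$, nothing is stored.

\medskip
From now on $s\ne1$. We store the influence of the past on the future terms of the quadratic form with symbol $\tilde w$.

\paragraph{Step 1. The format of a register.}
Let $\mathcal H_t$ be the space of real vectors indexed by $(t,n']$. Let $\|v\|_t$ be the least value of $\|v'\|_g$ over the extensions $v'$ of $v$ to $[1,n']$. This is a Hilbert norm. Restriction from $\mathcal H_t$ to $\mathcal H_{t'}$, for $t'>t$, is a contraction. By (F1),
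\begin{equation}\label{eq:piece}
\|\mathbf 1_Jv\|_g\le K\|v\|_t\quad\text{for every interval }J\subset(t,n'].
\end{equation}
Also by (F1), the restriction to $(t,n']$ of a sequence $v$ on $\Z$ has norm at most $K\|v\|_g$. For $i\le t$, let $v^{(i)}=(\tilde w_{j-i})_{j>t}\in\mathcal H_t$. Since $\av{\tilde w^2g}\le\av w$, we have $\|v^{(i)}\|_t\le K$.

\begin{lemma}\label{lem:reg}
Let $I\subset[1,t]$ be an interval whose ages $t+1-i$ range over $[\alpha,\beta]$, with $\beta\le\eps^{-4}$. Put $\Lambda=\ln(4\ell^2\beta/\alpha)$ and $R_I=\sum_{i\in I}Y_iv^{(i)}$. There is an orthonormal family $e_1,\dots,e_m$ in $\mathcal H_t$, not depending on $(C,r)$, with $m\le K\ell\Lambda$ and the following properties.
\begin{enumerate}
\item[(i)] Each $v^{(i)}$, $i\in I$, is within $\eps^{20}$ of its span.
\item[(ii)] For some $m_0\le K\ell$, the standard deviations $\sigma_k$ of the coordinates of $R_I$ along $e_k$ satisfy
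\[
\sigma_k\le K\eps^{-4}\quad(k\le m_0),\qquad\sigma_{m_0+k}\le K\ell\,e^{-\pi^2(k-1)/\Lambda}\quad(k\ge1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi_\tau=(e^{-\tau(j-t-1)})_{j>t}$, an infinite sequence with $\|\varphi_\tau\|_g^2\le K\tau^{-s}$. If $i$ has age $x$, the integral in \eqref{eq:wt} contributes $\pm\int_0^{\tau_0}e^{-x\tau}\varphi_\tau\nu(\tau)\,d\tau$ to $v^{(i)}$. Note that $\int\|\varphi_\tau\|_g\nu\le K$. Put $\tau_-=\min(\tau_0,1/\beta)$ and $\tau_+=\min(\tau_0,\ell^2/\alpha)$.

The range $\tau>\tau_+$ contributes at most $Ke^{-\ell^2}$. In the range $\tau<\tau_-$, replace $e^{-x\tau}$ by the first $\lceil\ell\rceil$ terms of its Taylor series. The error is at most $K/\lceil\ell\rceil!$, and the result lies in a space of dimension at most $\lceil\ell\rceil$ that does not depend on $i$. The second term of \eqref{eq:wt} lies in a fixed plane. The third is within $\eps^{31}$ of the span of the first $K\ell$ unit vectors. Hence there is a subspace $F\subset\mathcal H_t$ of dimension $m_0\le K\ell$ such that, modulo $F$ and up to an error $\eps^{30}$, each $v^{(i)}$ is the restriction of
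\[
\pm\bar v^{(i)},\qquad\bar v^{(i)}=\int_{\tau_-}^{\tau_+}e^{-(t+1-i)\tau}\varphi_\tau\,\nu(\tau)\,d\tau .
\]
If $\tau_-=\tau_+$, an orthonormal basis of $F$ proves the lemma. Assume $\tau_-<\tau_+$.

On the Hilbert space of sequences indexed by $(t,\infty)$, with the scalar product $(\cdot,\cdot)_g$, consider the nonnegative operator
\[
\mathsf Gz=\int_{\tau_-}^{\tau_+}(\varphi_\tau,z)_g\,\varphi_\tau\,e^{-\tau}\nu(\tau)\,d\tau .
\]
Let $\mathsf g_1\ge\mathsf g_2\ge\dots$ be its eigenvalues and $z_1,z_2,\dots$ the corresponding orthonormal eigenvectors. Apply (F2) with $x_\pm=\tanh(\tau_\pm/2)$, so that $x_+/x_-\le\ell^2\beta/\alpha$, and substitute $x=(1-z)/(1+z)$. This gives a Blaschke product $\mathsf B$ of degree $k$, with real zeros, such that $\mathsf B(e^{-\tau})^2\le4e^{-\pi^2k/\Lambda}$ on $[\tau_-,\tau_+]$. The generating function of $\varphi_\tau$ is
\[
\frac1{1-e^{-\tau}z}=\frac{1-\mathsf B(e^{-\tau})\mathsf B(z)}{1-e^{-\tau}z}+\frac{\mathsf B(e^{-\tau})\mathsf B(z)}{1-e^{-\tau}z}.
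\]
The first term on the right is a polynomial of degree less than $k$ divided by the denominator of $\mathsf B$. It thus lies in a space of dimension $k$ that does not depend on $\tau$. Since $|\mathsf B|=1$ on the unit circle, the second term has norm $|\mathsf B(e^{-\tau})|\,\|\varphi_\tau\|_g$. By Ky Fan's principle, for $k\ge0$,
\[
\sum_{k'>k}\mathsf g_{k'}\le4e^{-\pi^2k/\Lambda}\int_{\tau_-}^{\tau_+}\|\varphi_\tau\|_g^2\,\nu(\tau)\,d\tau\le K\ell\,e^{-\pi^2k/\Lambda}.
\]

Now $(\bar v^{(i)},z)_g=(\mathsf Gz)_{2t+1-i}$, and $\|\cdot\|_g$ is invariant under reflection. Put $\bar R=\sum_{i\in I}Y_i\bar v^{(i)}$. By (F1) and \eqref{eq:dom},
\[
|(\bar v^{(i)},z)_g|\le K\|\mathsf Gz\|_g,\qquad\E(\bar R,z)_g^2\le K\|\mathsf Gz\|_g^2 .
\]
Summing over an eigenbasis, we see that $\bar v^{(i)}$ is within $K\ell e^{-\pi^2k/\Lambda}$ of the span of $z_1,\dots,z_k$. The same holds for $\bar R$ in quadratic mean.

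Let $k_*=\lceil21\ell\Lambda/\pi^2\rceil$. Apply the Gram--Schmidt procedure in $\mathcal H_t$ to a basis of $F$, followed by the restrictions of $z_1,\dots,z_{k_*}$, omitting dependent vectors. Then (i) holds. The vector $e_{m_0+k}$ is orthogonal to $F$ and to the restrictions of $z_1,\dots,z_{k-1}$. So $\sigma_{m_0+k}\le K\ell e^{-\pi^2(k-1)/\Lambda}+K|I|\eps^{30}$, and the first term dominates for $k\le k_*$. Finally, every $\sigma_k$ is at most $K|I|$.
\end{proof}

\paragraph{Step 2. The estimator.}
Let $q=\lceil e^{\sqrt\ell}\rceil$, and let $N=q^{\bar p}$ be the least power of $q$ with $N\ge\eps^{-3}$. Then $\bar p\le K\sqrt\ell$ and $2N\le\eps^{-4}$. At time $t$, put
\[
t_0=t,\qquad t_p=q^p(\lfloor t/q^p\rfloor-1)\quad(1\le p\le\bar p).
\]
For $0\le p<\bar p$, layer $p$ consists of the positive indices in $(t_{p+1},t_p]$. Its ages lie in $[q^p,2q^{p+1}]$. Its nonempty intersections with the blocks $(kq^{p+1},(k+1)q^{p+1}]$ are the \emph{cells} of level $p$. There are at most two. The indices $i\le t_{\bar p}$ are forgotten.

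The cells of level $p$ change only when $q^p$ divides $t$. When $q^{p+1}$ divides $t$, the block $(t-2q^{p+1},t-q^{p+1}]$ leaves layer $p$ in one piece, and either joins a cell of level $p+1$ or is forgotten. So every cell at time $t$ is a union of cells of time $t-1$ and possibly of $\{t\}$.

Each cell carries a register, which is a vector indexed by future times. Step $t$ is as follows.
\begin{enumerate}
\item Output $O_t=(A_{tt}Y_t^2+2Y_t\Xi_t)/c_A$, where $\Xi_t$ is the sum of the entries of index $t$ of the current registers. The constants $A_{tt}$ and $c_A$ are chosen in Step 3.
\item Attach the vector $Y_tv^{(t)}$ to $\{t\}$.
\item For each $p<\bar p$ such that $q^p$ divides $t$, update each cell $I$ of level $p$. To do so, add the registers of its constituents, restricted to $\mathcal H_t$. Project the sum on the family given by Lemma \ref{lem:reg} for $(I,t)$. Round each coordinate with the mesh
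\[
\eta_p=(\eps q^{p-3})^{1/2}.
\]
\end{enumerate}
The word $S_t$ is the list of the coordinates of all registers, divided by their meshes and written in the code of (F4). The orthonormal families are deterministic and are not stored. An index takes part in at most $2q$ updates per level, and so in at most $2q\bar p$ updates in all.

\paragraph{Step 3. The conditional mean.}
The updates are linear apart from the roundings, which are unbiased. So $\E[c_A\widehat C\mid X]=Y^\top AY$ for a deterministic symmetric matrix $A$ with diagonal $(A_{tt})$.

Projections and restrictions are contractions. By Lemma \ref{lem:reg}(i), each update therefore adds at most $\eps^{20}$ to the error on $v^{(i)}$. If $i<j$ and $i$ is not yet forgotten at time $j-1$, then $j-i\le2N$, and \eqref{eq:piece} gives $|A_{ij}-\tilde w_{j-i}|\le Kq\bar p\,\eps^{20}\le\eps^{19}$. Otherwise $j-i>N$ and $A_{ij}=0$.

Let $E=A-T(\tilde w)$, and let $\bar E_k$ be the largest $|E_{ij}|$ with $j-i=k$. By \eqref{eq:wt}, $|\tilde w_k|\le K\eps^{-4}k^{-4}+Ke^{-\eps k}$. Hence $\sum_{k\ge1}k\bar E_k\le K\eps^2$. Choose the $A_{tt}$ so that every row of $E$ has sum zero. Then
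\[
|z^\top Ez|=\Big|\sum_{i<j}E_{ij}(z_i-z_j)^2\Big|\le\sum_{k\ge1}\bar E_k\av{|\hat z|^2|1-e^{ik\lambda}|^2}\le K\eps^2\av{|\hat z|^2|\lambda|}\le\eps\,z^\top Wz,
\]
because $|1-e^{ik\lambda}|^2\le2k|\lambda|$ and $|\lambda|\le Kw$. So Lemma \ref{lem:risk} applies with $e=\eps+\eps^4/(y^2+\eps^4)$, and $\av e\le K\eps$. With $c_A$ as in that lemma, $\E[\widehat C\mid X]$ has risk at most $2+K\eps+K\Delta_n^2/n$.

\paragraph{Step 4. The effect of rounding on the risk.}
An error $\xi$ made in rounding one coordinate adds $2\xi\sum_jz_jY_j$ to $c_A\widehat C$. The deterministic sequence $z$ records what becomes of the corresponding unit vector. Between two consecutive updates, $z$ coincides with a vector of norm at most $1$ in some $\mathcal H_{t'}$. By \eqref{eq:piece}, $\|z\|_g\le Kq\bar p$.

These contributions are centered and orthogonal given $X$. Level $p$ performs at most $K\ell^2n/q^p$ roundings. By \eqref{eq:dom},
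\[
\E\big(c_A\widehat C-Y^\top AY\big)^2\le K\sum_{p<\bar p}\frac{\ell^2n}{q^p}\,\eta_p^2\,q^2\bar p^{\,2}\le Kn\eps\,\frac{\ell^2\bar p^{\,3}}q\le Kn\eps .
\]
So $\widehat C$ also has risk at most $2+K\eps+K\Delta_n^2/n$.

\paragraph{Step 5. The memory.}
Consider the register of a cell $I$ of level $p$, just after an update. It is the sum of $R_I$, of a projection error and of a rounding noise. In quadratic mean, the projection error is at most $K|I|\eps^{19}\le\eta_p$. The noise is an orthogonal sum of contracted rounding errors, made at levels $p'\le p$ during the last $2q^{p+1}$ steps. Its mean square norm is at most
\[
K\sum_{p'\le p}q^{p+1-p'}\ell^2\eta_{p'}^2\le K\bar p\,\ell^2q\,\eta_p^2\le q^2\eta_p^2 .
\]
The $k$-th stored integer thus has quadratic mean at most $\sigma_k/\eta_p+2q$. By (F4) and Jensen's inequality, it takes at most $\ln^+(\sigma_k/\eta_p)+K\sqrt\ell$ nats on average.

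Put $\ell_p=(\ell-p\ln q)^+$. Then $\ln(1/\eta_p)\le\ell_p/2+K\sqrt\ell$, and for a cell we have $\Lambda\le K\sqrt\ell$. By Lemma \ref{lem:reg}, the whole register takes at most
\[
\sum_{k\ge0}\Big(\frac{\ell_p}2-\frac{\pi^2k}\Lambda\Big)^++K\ell^2\le\frac{\Lambda\ell_p^2}{8\pi^2}+K\ell^2
\]
nats. The cells of level $p$ are updated together, and their ages fill disjoint subintervals of $[q^p,2q^{p+1}]$. So their values of $\Lambda$ add up to at most $\ln q+K\ln\ell$. Since $\ln q\sum_p\ell_p^2\le\ell^3/3+\ell^2\ln q$, we conclude that, for every $t$ and uniformly over $\mathcal M$,
\[
\E|S_t|\ln2\le\frac{\ln q+K\ln\ell}{8\pi^2}\sum_p\ell_p^2+K\bar p\,\ell^2\le\frac{\ell^3}{24\pi^2}+K\ell^{5/2}\ln\ell .
\]
This completes the proof of Theorem \ref{th:main}. \qed

\subsection{Proof of Theorem \ref{th:seq}}

We regard even functions of $\lambda$ as functions of $y\in[0,1]$, so that $\av u=\frac1\pi\int_0^1u\,(y(1-y))^{-1/2}dy$. Put $m=L-M$ and $G=y^Mf$, and let $\mathcal E_m(u)=\min_{\deg P<m}\av{(1-uP)^2}$.

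\medskip\noindent{\bf 1)}
In \eqref{eq:agg} we have $p=y^MP$, with $\deg P<m$ and $\av{GP}=1$. Conversely, such a $P$ is a difference of two polynomials of degree less than $m$ that are positive on $[0,1]$. By the Fej\'er--Riesz theorem, it comes from two admissible sequences. The function $GP_L$ is the orthogonal projection of $1$ on the space of the $GP$. So the minimum of $\av{(GP)^2}$ under $\av{GP}=1$ is attained only at a multiple of $P_L$, and
\[
v_L=2/(1-\mathcal E_m(G)).
\]

\noindent{\bf 2)}
If $s=1$, then $1/G$ is analytic on $[0,1]$, so $\mathcal E_m(G)$ decays exponentially.

Let $s\ne1$. We first replace $G$ by $y^\gamma$. Let $\Pi_k(y)=P_k^{(2\gamma-1/2,-1/2)}(1-2y)$ be the Jacobi polynomials. The functions $y^\gamma\Pi_k$ form an orthogonal basis, with $\av{y^{2\gamma}\Pi_k^2}\sim1/(2\pi k)$. Rodrigues' formula and $k$ integrations by parts give
\[
\av{y^\gamma\Pi_k}=\frac{\Gamma(k+\gamma)}{\pi\,k!\,\Gamma(\gamma)}\int_0^1y^{\gamma-1/2}(1-y)^{k-1/2}dy\sim\frac{\Gamma(\gamma+1/2)}{\pi\,\Gamma(\gamma)}\,k^{-3/2}.
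\]
Hence
\[
\mathcal E_m(y^\gamma)=\sum_{k\ge m}\frac{\av{y^\gamma\Pi_k}^2}{\av{y^{2\gamma}\Pi_k^2}}\sim\frac2{\pi m}\Big(\frac{\Gamma(\gamma+1/2)}{\Gamma(\gamma)}\Big)^2 .
\]
Now write $G=y^\gamma h$. On $[0,\pi]$, the function $h$ is positive and equals a smooth function plus $\lambda^{2H+1}$ times a smooth function. It is therefore Lipschitz in $\lambda$. By Jackson's theorem, $h$ and $1/h$ are uniformly within $K/k$ of polynomials in $y$ of degree at most $k$. Multiplying the minimizers by these polynomials gives
\[
\mathcal E_{m+k}(G)^{1/2}\le\mathcal E_m(y^\gamma)^{1/2}+K/k,\qquad\mathcal E_{m+k}(y^\gamma)^{1/2}\le\mathcal E_m(G)^{1/2}+K/k .
\]
Taking $k$ of order $m^{3/4}$ yields $\mathcal E_m(G)\sim\mathcal E_m(y^\gamma)$, which proves the expansion.

\medskip\noindent{\bf 3)}
For $0\le\sigma\le1$, let $P^\sigma$ be the minimizer in $\mathcal E_m(G^\sigma)$. It depends continuously on $\sigma$, and $P^0=1$. By the density of polynomials and Dini's theorem, $\delta_m=\max_\sigma\mathcal E_m(G^\sigma)$ tends to $0$.

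Suppose that $P^1=P_L$ is not positive on $[0,1]$. At the first $\sigma$ where positivity fails, $P=P^\sigma$ is nonnegative on $[0,1]$ and vanishes at some $y_0$. This zero is at least double if $0<y_0<1$. Put $\phi=G^\sigma P$ and
\[
\chi=\frac{y(1-y)}{y-y_0},\qquad\mathsf k=\frac{y(1-y_0)+y_0(1-y)}{2(y-y_0)^2}\ge\frac12,\qquad\Omega=y(1-y)\frac{G'}G,
\]
where primes are derivatives in $y$. Whether $y_0$ is interior or an endpoint, $P\mathsf k$, $P/(y-y_0)$ and $\chi P'$ are polynomials of degree less than $m$. Their products with $G^\sigma$ are therefore orthogonal to $1-\phi$. The first of these relations says that $\av{\phi\mathsf k}=\av{\phi^2\mathsf k}$. Call this finite number $\mathcal I$. The other two give
\begin{equation}\label{eq:poho}
\av{(1-\phi)\phi'\chi}=\sigma\Big\langle(1-\phi)\,\phi\,\frac{\Omega(y)-\Omega(y_0)}{y-y_0}\Big\rangle .
\end{equation}

The derivative of $\sqrt{y(1-y)}/(y-y_0)$ is $-\mathsf k/\sqrt{y(1-y)}$. An integration by parts shows that the left side of \eqref{eq:poho} equals $\av{(\phi-\phi^2/2)\mathsf k}=\mathcal I/2$. The boundary terms vanish because $\gamma>-1/4$ and because of the zero of $P$ at $y_0$.

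For the right side, note that $\Omega=\gamma(1-y)+\frac12\sin\lambda\;\partial_\lambda\ln h$ is Lipschitz in $\lambda\in[0,\pi]$, by the form of $h$ given above. If $y_0=\sin^2(\lambda_*/2)$ with $\lambda_*\in[0,\pi]$, then
\[
y(1-y_0)+y_0(1-y)=\tfrac12(1-\cos\lambda\cos\lambda_*)\ge(\lambda-\lambda_*)^2/\pi^2 .
\]
So the difference quotient in \eqref{eq:poho} is at most $K\sqrt{\mathsf k}$ in absolute value. The Cauchy--Schwarz inequality gives $\mathcal I\le K\sqrt{\delta_m\mathcal I}$, that is, $\mathcal I\le K\delta_m$. But $\mathcal I\ge\av{\phi^2}/2\ge(1-\delta_m)/2$. This is impossible for large $m$.

Hence $P_L>0$ on $[0,1]$. By the Fej\'er--Riesz theorem, $y^MP_L=|\hat a|^2$ for a real sequence $a$ of length at most $L$. Its order is exactly $M$ because $P_L(0)\ne0$. \qed

\end{document}
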